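# A Short Proof of the Error Bounds for Differential Network Analysis of Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A change in the dependence structure of compositional data can be measured by the difference of two latent precision matrices. Ma, Chen, Hu and Zhan estimate this difference by a constrained $\ell_1$-minimization called DNA-Coda, and their main theorem bounds its error in the maximum and Frobenius norms. We give a short, self-contained proof with the same assumptions, tuning parameter and probability guarantees, and with smaller constants. One matrix identity controls both the sampling error and the compositional bias, and both bounds then follow by examining a largest entry of the error. The proof concerns the symmetric formulation of the estimator. When symmetry is imposed only after optimization, we show that the same bounds hold for a variance-weighted average. For the two customary symmetrization rules the rates hold, but the stated constants can fail.

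*Key words and phrases:* Compositional data, Constrained $\ell_1$-minimization, Differential network, Mutual coherence, Precision matrix

## 1. Introduction

Sequencing studies usually report the proportions of the taxa in a sample, while the absolute abundances stay hidden. After the centered log-ratio (CLR) transformation, the analyst sees the log abundances only through a projection that removes their average. The resulting covariance matrix is singular, so the precision matrix of the log abundances cannot be obtained by inversion.

Ma et al. (2026) show that a sparse difference of two such precision matrices can nevertheless be estimated. Their Theorem 1 gives an error of order $(\log p/n)^{1/2}+p^{-1/2}$, with explicit constants and without sparsity of either matrix. Their development passes through Moore–Penrose inverses, a proxy target on the CLR scale, and a Kronecker-product form of the optimization problem. In this article we prove the theorem without these objects. We make three contributions.

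1. **One identity for both sources of error.** If each latent covariance matrix is centered on one side only, the latent target solves the estimating equation exactly. The compositional bias is then an entrywise perturbation of the same kind as the sampling error, and one estimate covers both.

2. **Both error bounds from one entry.** The coherence assumption makes the estimating equation diagonally dominant on the relevant errors. Reading it at a largest entry gives the maximum-norm bound, and the Frobenius bound takes one more line. No restricted eigenvalue inequality is needed.

3. **The role of symmetrization.** Ma et al. describe their estimator both through a symmetric formulation and through an unrestricted problem followed by an unspecified symmetrization. We obtain their bounds for the first, and for the second with a suitable rule. An example shows that the rule cannot be arbitrary.

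We have not had access to the supplement of Ma et al., so our comparisons refer to their main text and to the work it builds on. For the same reason, our theorem covers the usual normalizations of the symmetric problem and every valid value of their covariance deviation constant. None of their lemmas or propositions is used.

### 1.1 Related Work

The estimator and the coherence condition descend from Zhao et al. (2014), who treat Euclidean data. They vectorize the upper triangle by a duplication matrix $S$ and work with the Gram matrix $S^T(\Sigma_Y\otimes\Sigma_X)S$, whose CLR version appears in Ma et al. Ghoshal and Honorio (2019) adapt that analysis to the problem without a symmetry constraint, under a different coherence condition.

A second line of work concerns the Dantzig selector of Candès and Tao (2007), whose cone inequality we use. Lounici (2008) obtains a maximum-norm bound under coherence by first proving a restricted eigenvalue inequality and an $\ell_1$ bound. Bounding the maximum norm directly and then interpolating is the approach of Gautier and Tsybakov (2011); see Rosenbaum and Tsybakov (2013, (10)–(11)) and the related cone invertibility factors of Ye and Zhang (2010). This is the closest precedent for our second contribution. The principle is theirs, and we carry it out for a two-sided matrix equation with unequal diagonal coefficients. The exchange argument in our Theorem 2 is in the spirit of the exact recovery condition of Tropp (2004).

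For compositional data, Cao et al. (2019) exploit the fact that centering changes a covariance matrix little in each entry. Zhang et al. (2025, Lemma 1) bound the residual of the one-sample estimating equation. He and Deng (2019) work under an exchangeability condition, which makes one-sided and two-sided centering agree, and our identity quantifies the failure of that condition. Our concentration step is a standard exponential-moment argument, as in Cai et al. (2011). It handles truncation by a quadratic majorant, as in Catoni (2012).

### 1.2 Organization of the Article

Section 2 sets out the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material at the end of this article, where Sections S1–S3 form the entire proof of the main theorem.

## 2. Differential Network Analysis for Compositional Data

**Notations:** For a matrix $D=(D_{jk})$, write $|D|_1=\sum_{j,k}|D_{jk}|$ and $|D|_\infty=\max_{j,k}|D_{jk}|$. The Frobenius and spectral norms are $\|D\|_F$ and $\|D\|_2$, and $|x|_2$ is the Euclidean norm of a vector. Let $p\ge2$, let $\mathbf 1$ be the $p$-vector of ones, and let $G=I_p-p^{-1}\mathbf 1\mathbf 1^T$, an orthogonal projection. We use the elementary inequalities

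$$
|D|_\infty\le\|D\|_2,\qquad |UDV|_\infty\le |U|_\infty\,|D|_1\,|V|_\infty. \tag{2.1}
$$

### 2.1 Basis Differential Network Matrix

Let $T_X,T_Y\in\mathbb R^p$ be the log-basis vectors, that is, the unobserved log abundances under the two conditions. They have mean zero, covariance matrices $\Sigma_X,\Sigma_Y$, and precision matrices $\Omega_X,\Omega_Y$. The target is $\Delta_0=\Omega_Y-\Omega_X$.

The pair $(\Omega_X,\Omega_Y)$ belongs to the class $\mathcal U(M,R_X,R_Y)$ if $|\Delta_0|_1\le M$ and the eigenvalues of $\Omega_X$ and $\Omega_Y$ lie in $[1/R_X,R_X]$ and $[1/R_Y,R_Y]$, respectively. The constants $M$ and $R_X,R_Y>1$ do not depend on $p$.

The CLR transforms of the observed compositions are $GT_X$ and $GT_Y$. Their covariance matrices, denoted $\Sigma_{X,c}$ and $\Sigma_{Y,c}$ by Ma et al., are

$$
A=G\Sigma_XG,\qquad B=G\Sigma_YG.
$$

Let $\widehat A$ and $\widehat B$ be the sample versions, computed from $n_X$ and $n_Y$ independent observations, and put $n_{\min}=\min(n_X,n_Y)$.

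Our argument rests on the one-sided matrices $P=G\Sigma_X$ and $Q=\Sigma_YG$. Multiplying $\Sigma_X\Delta_0\Sigma_Y=\Sigma_X-\Sigma_Y$ by $G$ on both sides gives the exact equation

$$
P\Delta_0Q=A-B. \tag{2.2}
$$

### 2.2 Constrained $\ell_1$-minimization

Define the residual $F(D)=\widehat AD\widehat B-(\widehat A-\widehat B)$. In their Section 1, Ma et al. base their estimator on the symmetric formulation of Zhao et al. (2014). We write it as

$$
\text{minimize } N(D)\quad\text{subject to } D=D^T,\ \ \nu\{F(D)\}\le\lambda. \tag{2.3}
$$

Here $N(D)$ is either $|D|_1$ or $\sum_{j\le k}|D_{jk}|$, and $\nu$ is any seminorm satisfying

$$
\tfrac12|E+E^T|_\infty\le\nu(E)\le2|E|_\infty. \tag{2.4}
$$

This includes $|E|_\infty$, $|E+E^T|_\infty$, $\frac12|E+E^T|_\infty$ and $|S^T\mathrm{vec}(E)|_\infty$.

In their Section 2.2, Ma et al. instead solve

$$
\text{minimize } |D|_1\quad\text{subject to } |F(D)|_\infty\le\lambda \tag{2.5}
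$$

over all matrices and then symmetrize the solution $\widetilde\Delta$. The customary rules take the plain average of $\widetilde\Delta_{jk}$ and $\widetilde\Delta_{kj}$, or the one of smaller magnitude (Cai et al., 2011). We also consider the weighted average

$$
\widehat\Delta_{jk}=\frac{\widehat w_{jk}\widetilde\Delta_{jk}+\widehat w_{kj}\widetilde\Delta_{kj}}{\widehat w_{jk}+\widehat w_{kj}},\qquad \widehat w_{jk}=\widehat A_{jj}\widehat B_{kk}. \tag{2.6}
$$

The population weights are $w_{jk}=A_{jj}B_{kk}$.

## 3. Theoretical Properties

The four assumptions below are those of Ma et al. Asymptotic statements refer to $n_{\min}\to\infty$.

**Assumption 1.** The upper triangle of $\Delta_0$, including the diagonal, has $s\ge1$ nonzero entries, with $s$ fixed.

**Assumption 2.** Put $\mu_X=\max_{j\ne k}|A_{jk}|$, $\mu_Y=\max_{j\ne k}|B_{jk}|$, and

$$
\sigma=\min_{j,k}\min\{w_{jj},\ w_{jk}+2A_{jk}B_{kj}+w_{kj}\},\qquad
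\mu=4\max\Big(\mu_X\max_jB_{jj},\ \mu_Y\max_jA_{jj}\Big).
$$

Then $\sigma>0$ and $\mu\le\sigma/(2s)$. (Ma et al. write $\sigma^{S,c}_{\min}$ and $\mu_c$ for $\sigma$ and $\mu$.)

The tail conditions apply to both $(T,n)=(T_X,n_X)$ and $(T,n)=(T_Y,n_Y)$.

**Assumption 3.** (Sub-Gaussian tail) We have $\log p=o(n)$, and there are $\eta,K>0$ such that $\mathbb E\exp\{\eta(x^TT)^2/\mathrm{Var}(x^TT)\}\le K$ for all unit vectors $x$.

**Assumption 4.** (Polynomial-type tail) There are $\gamma,\varepsilon,K'>0$ such that $p=O(n^\gamma)$ and $\mathbb E|x^TT|^{4\gamma+4+\varepsilon}\le K'$ for all unit vectors $x$.

Fix $\xi>0$. For a constant $C>0$, define

$$
\zeta=C\Big(\frac{\log p}{n_{\min}}\Big)^{1/2},\qquad
\mathcal E=\big\{|\widehat A-A|_\infty\le\zeta,\ |\widehat B-B|_\infty\le\zeta\big\}.
$$

Either tail condition gives $\zeta\to0$. Call $C$ *admissible* if $\mathbb P(\mathcal E^c)$ is $O(p^{-\xi})$ under Assumption 3, or $O(p^{-\xi/2}+n_{\min}^{-\varepsilon/8})$ under Assumption 4. This is the role that $C$ plays in the main text of Ma et al. The first lemma supplies explicit values.

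**Lemma 1.** *Put $c_0=K\max(R_X,R_Y)^2/\eta^2$ under Assumption 3, and $c_0=1+K'$ under Assumption 4. On the class $\mathcal U(M,R_X,R_Y)$, every $C\ge c_0+\xi+3$ is admissible.*

Throughout, the tuning parameter is that of Ma et al.,

$$
\lambda=4\zeta\{M(R_X+R_Y+1)+1\}+\frac{6R_XR_YM}{\sqrt p}. \tag{3.1}
$$

**Lemma 2.** *Let $(\Omega_X,\Omega_Y)\in\mathcal U(M,R_X,R_Y)$ and $\zeta\le1$. On $\mathcal E$, every matrix $D$ with $|D|_1\le2M$ satisfies*

$$
|F(D)-A(D-\Delta_0)B|_\infty\le\lambda/2.
$$

At $D=\Delta_0$, Lemma 2 shows that the target is feasible. At $D=\widehat\Delta$, it turns the empirical constraint into a constraint on the error. The main theorem follows from these two uses.

**Theorem 1.** *Let $(\Omega_X,\Omega_Y)\in\mathcal U(M,R_X,R_Y)$, and let Assumptions 1 and 2 hold together with Assumption 3 (or Assumption 4). Define $\lambda$ by (3.1) with any admissible $C$. With probability at least $1-O(p^{-\xi})$ (or $1-O(p^{-\xi/2}+n_{\min}^{-\varepsilon/8})$), problem (2.3) is feasible and every solution $\widehat\Delta$ satisfies*

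$$
|\widehat\Delta-\Delta_0|_\infty\le\frac{3\lambda}{\sigma},\qquad
\|\widehat\Delta-\Delta_0\|_F\le\frac{6\sqrt s\,\lambda}{\sigma}. \tag{3.2}
$$

*In particular,*

$$
\begin{aligned}
|\widehat\Delta-\Delta_0|_\infty&\le\frac1\sigma\Big\{1+\frac{\sigma}{\sigma-(2s-1)\mu}\Big\}2\lambda,\\
\|\widehat\Delta-\Delta_0\|_F&\le\frac{(10s)^{1/2}}\sigma\Big\{1+\frac{\sigma}{\sigma-(2s-1)\mu}\Big\}2\lambda.
\end{aligned} \tag{3.3}
$$

The bounds (3.3) are the conclusion of Theorem 1 of Ma et al. Under Assumption 2 the expression in braces lies between $2$ and $2s+1$, so (3.2) is always sharper.

The remaining results concern the two-step estimator and are not needed for Theorem 1. Put $\sigma_*=\min_{j,k}w_{jk}$. Since $A_{jj}\ge(1-1/p)/R_X$, and likewise for $B$, we have $\sigma_*\ge1/(4R_XR_Y)$.

**Theorem 2.** *Under the conditions of Theorem 1, and with the same probability, every solution $\widetilde\Delta$ of (2.5) vanishes outside the support of $\Delta_0$ and satisfies*

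$$
|(\widetilde\Delta-\Delta_0)_{jk}|\le2\lambda/w_{jk}\quad\text{for all }j,k. \tag{3.4}
$$

*The weighted average (2.6) satisfies (3.2) and (3.3). The plain average and the smaller-magnitude rule have error at most $2\lambda/\sigma_*$ in the maximum norm and at most $2(2s)^{1/2}\lambda/\sigma_*$ in the Frobenius norm.*

Thus all three rules attain the rates of Ma et al., and all three satisfy (3.3) when $\sigma_*\ge\sigma/2$. For the two customary rules, the dependence on $\sigma_*$ cannot be removed.

**Proposition 1.** *For each fixed $q\ge20$, there are Gaussian models with $n_X=n_Y=p\to\infty$ that satisfy the conditions of Theorem 1, have $\sigma\to1$ and $\sigma_*\to q^{-2}$, and have the following property. For any admissible $C$, with probability tending to one, the plain average and the smaller-magnitude symmetrization of any solution of (2.5) have maximum-norm error at least $q^2\lambda/16$ and violate both bounds in (3.3).*

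## 4. Discussion

Compositionality enters the proof of Theorem 1 only through the differences $P-A$ and $Q-B$, whose entries are $O(p^{-1/2})$. The error bounds therefore do not require a precision matrix on the CLR scale. Apart from Lemma 1 the proof is deterministic: (3.2) holds on $\mathcal E$ whenever $\zeta\le1$, even if $s$ and $M$ grow with $p$. Theorem 2 does use that $s$ is fixed.

Sign recovery follows at once. If $\tau\ge3\lambda/\sigma$ and every nonzero entry of $\Delta_0$ exceeds $2\tau$ in magnitude, then by (3.2) hard thresholding at $\tau$ recovers all signs. As in Ma et al., these guarantees concern the theoretical choice (3.1), and do not cover a value of $\lambda$ chosen by cross-validation.

## Supplementary Material

### S1. Proof of Lemma 1

Consider either sample, with size $n$, log-basis vector $T$ and spectral bound $R$. Put $t=(\log p/n)^{1/2}$, which tends to zero. Let $(Z_1,\dots,Z_p)^T=GT$ and $Z_0=1$. For $j\ge1$, we have $Z_j=x^TT$ for some $x$ with $0<|x|_2\le1$.

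Let $U$ be any of the at most $4p^2$ variables $\pm Z_jZ_k$ with $0\le j\le p$ and $1\le k\le p$. Then $|U|\le(Z_j^2+Z_k^2)/2$. Take $\phi(y)=y$ under Assumption 3 and $\phi(y)=\min(y,1)$ under Assumption 4. For large $n$,

$$
\mathbb Ee^{\phi(tU)}\le1+t\,\mathbb EU+c_0t^2, \tag{S.1}
$$

for the following reasons.

- Under Assumption 3, put $\theta=\eta/R$. Then $\mathbb Ee^{\theta Z_j^2}\le K$ for all $j$, where the case $j=0$ uses Jensen's inequality $e^\eta\le K$. By convexity, $\mathbb Ee^{\theta|U|}\le K$. For $t\le\theta$, the terms of order at least two in the series for $\mathbb Ee^{tU}$ therefore sum to at most $(t/\theta)^2K$.
- Under Assumption 4, $e^{\min(y,1)}\le1+y+y^2$ for all real $y$, and $\mathbb EU^2\le\max_j\mathbb EZ_j^4\le1+K'$.

Let $c=c_0+\xi+2$, and let $U_1,\dots,U_n$ be the sample copies of $U$. By (S.1) and Markov's inequality,

$$
\mathbb P\Big\{\sum_{i=1}^n\phi(tU_i)>nt\,\mathbb EU+cnt^2\Big\}\le e^{(c_0-c)nt^2}=p^{-\xi-2}.
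$$

Under Assumption 4 and for $t\le1$, we have $\phi(tU_i)=tU_i$ for all $U$ and $i$ unless some observed $Z_j^2$, $j\ge1$, exceeds $1/t$. That event has probability at most

$$
npK't^{2\gamma+2+\varepsilon/2}=O\{n^{-\varepsilon/4}(\log n)^{\gamma+1+\varepsilon/4}\}=O(n^{-\varepsilon/8}).
$$

Take a union bound over $U$. Outside an event of probability at most $4p^{-\xi}$, plus $O(n^{-\varepsilon/8})$ under Assumption 4, all first and second sample moments of $GT$ are within $ct$ of their expectations. Each sample covariance is then within $ct+c^2t^2=ct+o(t)$ of its population value. Using the divisor $n-1$ adds only $O(1/n)=o(t)$. The deviation is thus at most $(c+1)t$ for large $n$, and applying this to both samples proves the lemma. ∎

### S2. Proof of Lemma 2

The matrices $A$ and $P$ have spectral norm at most $R_X$, and $B$ and $Q$ have spectral norm at most $R_Y$. The same bounds hold for their entries. Since $P-A=p^{-1}(P\mathbf 1)\mathbf 1^T$, $Q-B=p^{-1}\mathbf 1(\mathbf 1^TQ)$ and $|\mathbf 1|_2=\sqrt p$,

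$$
|P-A|_\infty\le R_X/\sqrt p,\qquad |Q-B|_\infty\le R_Y/\sqrt p. \tag{S.2}
$$

By (2.2),

$$
\begin{aligned}
F(D)-A(D-\Delta_0)B={}&(\widehat A-A)D\widehat B+AD(\widehat B-B)-(\widehat A-A)+(\widehat B-B)\\
&+(A-P)\Delta_0B+P\Delta_0(B-Q).
\end{aligned}
$$

On $\mathcal E$ we have $|\widehat B|_\infty\le R_Y+1$. By (2.1), every entry on the right has magnitude at most

$$
2M\zeta(R_Y+1)+2M\zeta R_X+2\zeta+\frac{2R_XR_YM}{\sqrt p}\le\frac\lambda2.
$$

This proves the lemma. ∎

### S3. Proof of Theorem 1

Work on $\mathcal E$, with $n_{\min}$ so large that $\zeta\le1$. By Lemma 2 and (2.4), $\Delta_0$ is feasible. Let $\widehat\Delta$ be a solution, put $H=\widehat\Delta-\Delta_0$ and $h=|H|_\infty$, and let $J$ be the support of $\Delta_0$.

*Step 1: minimality.* We have $N(\widehat\Delta)\le N(\Delta_0)$, and so $|\widehat\Delta|_1\le2N(\widehat\Delta)\le2M$. Let $I$ be the set of positions over which $N$ sums. Then

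$$
\sum_{I\setminus J}|H_{jk}|\le\sum_{I\cap J}\big(|(\Delta_0)_{jk}|-|\widehat\Delta_{jk}|\big)\le\sum_{I\cap J}|H_{jk}|,
$$

so $N(H)\le2h\,\#(I\cap J)$. For the full sum, $\#(I\cap J)\le2s$ and $|H|_1=N(H)$. For the triangular sum, $\#(I\cap J)=s$ and $|H|_1\le2N(H)$. In both cases,

$$
|H|_1\le4sh. \tag{S.3}
$$

*Step 2: coherence.* Assumption 2 gives $8s\mu_XB_{jj}\le\sigma\le A_{jj}B_{jj}$, so $\mu_X\le A_{jj}/(8s)$ for every $j$. Likewise $\mu_Y\le B_{kk}/(8s)$ for every $k$. Hence

$$
|A_{jl}B_{mk}|\le\frac{w_{jk}}{8s}\ \text{ for }(l,m)\ne(j,k),
\qquad
\frac{w_{jk}+w_{kj}}2\ge(w_{jj}w_{kk})^{1/2}\ge\sigma, \tag{S.4}
$$

where the second statement uses $w_{jk}w_{kj}=w_{jj}w_{kk}$.

*Step 3: a largest entry.* Since $(AHB)_{jk}=\sum_{l,m}A_{jl}H_{lm}B_{mk}$, (S.3) and (S.4) give

$$
|(AHB)_{jk}-w_{jk}H_{jk}|\le w_{jk}h/2\quad\text{for all }j,k.
$$

Choose $(j,k)$, possibly with $j=k$, such that $|H_{jk}|=h$. Add the inequalities at $(j,k)$ and $(k,j)$, and use $H_{jk}=H_{kj}$. Together with (S.4), Lemma 2 and (2.4), this yields

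$$
\sigma h\le\frac{w_{jk}+w_{kj}}2\,h
\le|(AHB)_{jk}+(AHB)_{kj}|
\le|F(\widehat\Delta)_{jk}+F(\widehat\Delta)_{kj}|+\lambda\le3\lambda.
$$

Finally, $\|H\|_F^2\le|H|_1h\le4sh^2$. This proves (3.2). Since $0<\sigma-(2s-1)\mu\le\sigma$, the braces in (3.3) are at least $2$, and (3.3) follows. ∎

### S4. Proof of Theorem 2

Work on $\mathcal E$ with $n_{\min}$ large. By Lemma 2, $\Delta_0$ is feasible for (2.5), so $|\widetilde\Delta|_1\le M$. For positions $u=(j,k)$ and $v=(l,m)$, write $\Gamma_{uv}=A_{jl}B_{mk}$, and define $\widehat\Gamma_{uv}$ in the same way from $\widehat A$ and $\widehat B$. Since $\Gamma_{uv}=\Gamma_{vu}$, (S.4) gives $|\Gamma_{uv}|\le\min(w_u,w_v)/(8s)$ for $u\ne v$. Moreover, $|\widehat\Gamma-\Gamma|_\infty=O(\zeta)$, $w_u\ge1/(4R_XR_Y)$, and $s$ is fixed. For large $n_{\min}$ we therefore have

$$
\frac45\le\frac{\widehat w_u}{w_u}\le\frac65,\qquad |\widehat\Gamma_{uv}|\le\frac{\widehat w_u}{6s}\quad(u\ne v). \tag{S.5}
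$$

*Step 1: matrices supported on $J$.* Suppose that $D$ is supported on $J$, that $|D|_1\le M$, and that $|F(D)_u|\le\lambda$ for $u\in J$. Put $H=D-\Delta_0$ and $g=\max_{v\in J}w_v|H_v|$. Since $\#J\le2s$,

$$
|(AHB)_u-w_uH_u|\le g/4\quad\text{for every }u.
$$

At a position of $J$ attaining $g$, Lemma 2 gives $3g/4\le3\lambda/2$, so $g\le2\lambda$. At $u\notin J$ it gives $|F(D)_u|\le g/4+\lambda/2\le\lambda$. Thus $D$ is feasible for (2.5) and obeys the bound in (3.4).

*Step 2: the solution is supported on $J$.* Let $W$ be the part of $\widetilde\Delta$ outside $J$. By (S.5), the matrix $(\widehat\Gamma_{uv})_{u,v\in J}$ is strictly diagonally dominant, and hence invertible. So there is a matrix $V$ supported on $J$ such that $\widehat A(V-W)\widehat B$ vanishes on $J$. These equations and (S.5) give

$$
|V_u|\le\frac{|V|_1+|W|_1}{6s}\quad(u\in J).
$$

Summing over $J$ gives $|V|_1\le|W|_1/2$.

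The matrix $D=\widetilde\Delta-W+V$ is supported on $J$, has the same residual as $\widetilde\Delta$ on $J$, and satisfies $|D|_1\le|\widetilde\Delta|_1-|W|_1/2$. It is feasible by Step 1, so minimality forces $W=0$. Step 1 now applies to $\widetilde\Delta$ and proves (3.4).

*Step 3: symmetrization.* By (3.4), (S.4) and (S.5), each entry of the weighted average (2.6) has error at most

$$
\frac{(6/5)\,4\lambda}{(4/5)\,2\sigma}=\frac{3\lambda}\sigma.
$$

Under the other two rules, each entry lies between $\widetilde\Delta_{jk}$ and $\widetilde\Delta_{kj}$, so its error is at most $2\lambda/\sigma_*$. In all three cases the error is supported on $J$, so its Frobenius norm is at most $(2s)^{1/2}$ times its maximum norm. ∎

### S5. Proof of Proposition 1

Put $\rho=1/(50q)$, and take centered Gaussian log-basis vectors with block-diagonal covariance matrices

$$
\Sigma_X=\begin{pmatrix}1/q&\rho\\ \rho&q\end{pmatrix}\oplus I_{p-2},\qquad
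\Sigma_Y=\begin{pmatrix}q&0\\0&1/q\end{pmatrix}\oplus I_{p-2}.
$$

The support of $\Delta_0$ is the leading $2\times2$ block, so $s=3$, and $(\Delta_0)_{12}=\rho/(1-\rho^2)>0$. The model belongs to $\mathcal U(3q,2q,2q)$, both tail conditions hold, and $\lambda\to0$.

As in (S.2), the entries of $A-\Sigma_X$ and $B-\Sigma_Y$ are $O(p^{-1/2})$, uniformly. Hence $\sigma\to1$, $\sigma_*\to q^{-2}$ and $\mu\to4\rho q=0.08<1/6$. For large $p$, Assumption 2 therefore holds, and the two bounds in (3.3) are less than $6\lambda$ and $30\lambda$.

Let $e_1,e_2$ be the first two coordinate vectors, and put $D=\Delta_0-(q^2\lambda/4)e_1e_2^T$. For large $p$ we have $|D|_1=|\Delta_0|_1-q^2\lambda/4$. Since $|Ae_1e_2^TB|_\infty\to q^{-2}$, Lemma 2 shows that on $\mathcal E$, for large $p$,

$$
|F(D)|_\infty\le\lambda/2+\{1/4+o(1)\}\lambda\le\lambda.
$$

So $D$ is feasible for (2.5). Neither customary rule increases $|\cdot|_1$, and thus

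$$
|\widehat\Delta|_1\le|\widetilde\Delta|_1\le|\Delta_0|_1-q^2\lambda/4.
$$

The absolute errors at the four positions of the support must then sum to at least $q^2\lambda/4$. Consequently,

$$
|\widehat\Delta-\Delta_0|_\infty\ge q^2\lambda/16\ge25\lambda,\qquad
\|\widehat\Delta-\Delta_0\|_F\ge q^2\lambda/8\ge50\lambda.
$$

Since $\mathbb P(\mathcal E)\to1$, the proposition follows. ∎
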